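# How Far Must the Factors Travel in a Permutation Fixed Design Additive Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A permutation fixed design gives each of $p\ge2$ factors each of $n$ equally spaced levels in $[0,1]$ exactly once. Its *travel* is the total distance through which the factors are moved from run to run. Random permutations need expected travel of order at least $n^{1-1/p}$, whatever the run order. We ask how much travel is necessary to estimate an additive function whose components have $l\ge1$ bounded derivatives, under Gaussian errors and integrated squared error. For fixed $p$ and a fixed budget $T>p$, the univariate rate $n^{-2l/(2l+1)}$ is attainable if and only if $T>2p-1$. For $p<T<2p-1$ the minimax rate is $n^{-(l-1)/l}$ over deterministic designs and $n^{-(2l-1)/(2l+1)}$ over randomized designs. For $T\ge3p$ and $n$ at least a constant times $p^7$, the minimax risk is of order $p\{(1+p^2/T)/n\}^{2l/(2l+1)}$, uniformly in $p$ and $T$.

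**Key Words:** Additive model; Latin hypercube; Run order; Minimax rate; Phase transition.

## 1. INTRODUCTION

Suppose that an experimenter sets $p$ controlled variables to $X_i=(X_{i1},\dots,X_{ip})$ in the $i$th of $n$ runs and observes

$$Y_i=m(X_i)+\varepsilon_i,\qquad m(x)=\alpha+\sum_{j=1}^pf_j(x_j).$$

Stone (1985) showed that such a function can be estimated at the univariate rate. Sharper results for single components are due to Mammen, Linton and Nielsen (1999), Horowitz, Klemelä and Mammen (2006) and Wahl (2014). Jirak, Meister and Rohde (2026) study asymptotic equivalence for this model, and Ferrere, Gamboa and Loubes (2026) give minimax rates with a growing number of components. These works draw the design points independently, while Abramovich and Lahav (2015) use a full lattice.

For controlled experiments, Baek and Wehrly (1996) proposed the permutation fixed design, in which every factor runs through $n$ equally spaced levels in random order. It is a Latin hypercube (McKay, Beckman and Conover 1979) on a grid. They proved that a sum of Gasser–Müller smoothers has the univariate rate under this design.

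Factors such as temperature or pressure, however, cost time or energy to move. With random permutations the total movement grows at least like $n^{1-1/p}$, even in the best run order, so the curse of dimensionality reappears in the cost of the experiment. At the other extreme, raising all factors together costs about $p$ and confounds them completely. How much movement does a permutation design really need?

The closest earlier work concerns level changes in parametric factorial experiments. See Daniel (1973) on one-at-a-time plans, and Coster and Cheng (1988) and Cheng, Martin and Tang (1998) on run orders with few changes. Quinlan and Lin (2015) showed that the number of changes in a saturated Plackett–Burman design does not depend on the run order; it is about $p^2/2$. Short sampling paths for bandlimited fields are studied by Gröchenig, Romero, Unnikrishnan and Vetterli (2015). We know of no earlier minimax result for additive regression under a movement budget.

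We show that, for fixed $p$, the univariate rate needs only a bounded amount of movement, and that the threshold is exactly $2p-1$. Below the threshold the rate is polynomially slower, and randomizing the permutations improves its exponent.

Section 2 states the conditions and the results. Section 3 constructs the designs, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2. PERMUTATION FIXED DESIGNS WITH LIMITED TRAVEL

Fix an integer $l\ge1$ and constants $L,\sigma>0$. Let $p\ge2$. We use the following conditions.

(A1) $X_{ij}=\pi_j(i)/n$, where $\pi_1,\dots,\pi_p$ are permutations of $\{1,\dots,n\}$. The runs are performed in the order $i=1,\dots,n$.

(A2) The errors are independent $N(0,\sigma^2)$ variables, independent of the design.

(A3) $\alpha\in\mathbb R$, $f_j\in C^l[0,1]$, $\int_0^1f_j=0$, and $\|f_j^{(k)}\|_\infty\le L$ for $1\le k\le l$.

Write $\mathcal M$ for the class of functions $m$ satisfying (A3). The *travel* of a design is

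$$\tau(X)=\sum_{i=1}^{n-1}\sum_{j=1}^p|X_{i+1,j}-X_{ij}|.$$

It is at least $p(1-1/n)$, so we consider budgets $T>p$.

For independent uniform permutations the travel is much larger. Two given runs are within $\rho$ of each other in every coordinate with probability at most $(4\rho)^p$. Take $\rho=(2n)^{-1/p}/4$. Then each run has no such neighbour with probability at least $1/2$. Hence the best reordering of the runs has expected travel at least $(n/2-1)\rho$, which is of order $n^{1-1/p}$.

Define

$$R_n^{\rm det}(T)=\inf_{X:\,\tau(X)\le T}\ \inf_{\hat m}\ \sup_{m\in\mathcal M}E\int_{[0,1]^p}(\hat m-m)^2 .$$

Define $R_n^{\rm ran}(T)$ in the same way, allowing random designs with $\tau(X)\le T$ almost surely. As in Baek and Wehrly (1996), the expectation then includes the randomization. The estimator may use the random numbers that generated the design. Clearly $R_n^{\rm ran}\le R_n^{\rm det}$.

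Our estimators use the weights of Gasser and Müller (1979) along the run order, rather than along each factor. They are built from statistics

$$S(W)=\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}W(t)\,dt. \tag{2.1}$$

**Theorem 1.** Assume (A1)–(A3). Fix $p\ge2$ and $T>p$, and let $n\to\infty$. The constants below may depend on $p,T,l,L,\sigma$.

(i) If $T>2p-1$, then $R_n^{\rm det}(T)\asymp R_n^{\rm ran}(T)\asymp n^{-2l/(2l+1)}$.

(ii) If $T=2p-1$, then $R_n^{\rm ran}(T)\ge c\,n^{-2l/(2l+1)}\log n$ for some $c>0$.

(iii) If $p<T<2p-1$, then

$$R_n^{\rm det}(T)\asymp n^{-(l-1)/l},\qquad R_n^{\rm ran}(T)\asymp n^{-(2l-1)/(2l+1)} .$$

The next theorem describes how the risk depends on $p$ and $T$ for larger budgets.

**Theorem 2.** Assume (A1)–(A3). There are positive constants $c,C,n_0$, depending only on $l,L,\sigma$, such that for all $p\ge2$, $3p\le T\le\infty$ and $n\ge n_0p^7$,

$$c\,p\Big(\frac{1+p^2/T}{n}\Big)^{2l/(2l+1)}\le R_n^{\rm ran}(T)\le R_n^{\rm det}(T)\le C\,p\Big(\frac{1+p^2/T}{n}\Big)^{2l/(2l+1)} .$$

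**Corollary 1.** Assume (A1)–(A3). The following hold for deterministic and for randomized designs.

(a) For fixed $p\ge 2$ and $T>p$, the univariate rate is attainable if and only if $T>2p-1$.

(b) In the range of Theorem 2, the minimax risk stays within a constant factor of its value for unlimited travel if and only if $T/p^2$ stays bounded away from zero.

For example, take two factors with twice differentiable effects. A budget of $3.01$ gives the rate $n^{-4/5}$. A budget of $2.99$ gives $n^{-3/5}$ with randomization and $n^{-1/2}$ without it. For $l=1$ and $p<T<2p-1$, uniformly consistent estimation requires randomization.

The threshold has a simple explanation. If a factor crosses a level only once, the permutation property fixes the run at which it does so, up to reversal. Two factors that make such crossings at the same run are confounded there. So at almost every moment, all factors but one must be at levels that they cross at least twice. This costs $2(p-1)+1$.

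## 3. CONSTRUCTION OF THE DESIGNS

We first work in continuous time. A *pass* is an affine map $\gamma:[0,1]\to[0,1]^p$ with no constant coordinate, together with a duration $w>0$. A *plan* is a finite list of passes whose durations sum to one. Performing the passes in order, each at constant speed on a left-open time interval, defines a path $x(t)$, $0<t\le1$. The travel of the plan is the sum of the total variations of the coordinates of $x$, including jumps between passes.

If the $j$th coordinate of a pass covers an interval of length $\ell$, the pass puts *load* $w/\ell$ on that interval for factor $j$. A plan is *balanced* if every factor has total load one at almost every level. We *round* a balanced plan to a permutation design by letting $\pi_j(i)$ be the rank of $x_j(i/n)$ among $x_j(1/n),\dots,x_j(1)$, with ties broken arbitrarily. Stein (1987) uses ranks in a similar way.

**Plan A (two speeds).** Let $r$ be a power of two with $2\le r\le2p$. Let $(H_{as})$, $1\le a\le r$, $0\le s<r$, be a Hadamard matrix with $H_{a0}=1$. Divide the factors into $G=\lceil p/(r-1)\rceil$ groups of size at most $r-1$.

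The plan has one phase for each group. Each phase consists of sweeps $a=1,\dots,r$ of duration $1/(Gr)$, parametrized by $u\in[0,1]$.

- In the phase of its own group, the $s$th member of the group is at $u$ if $H_{as}=1$, and at $2u \bmod 1$ if $H_{as}=-1$.
- In the $\nu$th of the other $G-1$ phases, it is at $(\nu-1+u)/(G-1)$ in every sweep.

Cutting each sweep at $u=1/2$ gives $2rG\le8p$ passes. A factor has load $1/G$ from its own phase and $(G-1)/G$ from the others, so the plan is balanced. It travels at most $4r+1$ in entering, performing and leaving its own phase, and at most $2r$ otherwise. The total travel is therefore at most $7pr$.

Let factor $j$ be the $s$th member of its group, and let $m_a(u)$ be the mean response in sweep $a$ of that group's phase. Write $Uf(u)=f(2u\bmod1)$. As in a weighing design (Hotelling 1944), orthogonality of the columns removes all other factors exactly:

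$$\frac2r\sum_{a=1}^rH_{as}\,m_a(u)=f_j(u)-Uf_j(u). \tag{3.1}$$

**Plan B (near the threshold).** Let $q\in\{p-1,p\}$ and $0<\delta\le1/2$. There are three stages.

1. Perform Plan A with $r=2$, with levels multiplied by $\delta$ and durations by $\delta/8$.
2. For $j=1,\dots,q$ in turn, make two passes of duration $\delta/(8p)$. Factor $j$ is at $\delta u$ in the first and at $u$ in the second. In both, each factor $k>j$ is at $\delta(j-1+u)/p$, and each factor $k<j$ is at $1-\delta(j-1+u)/p$.
3. Move factors $1,\dots,q$ simultaneously from $1$ down to $0$. If $q=p-1$, move factor $p$ from $0$ up to $1$ at the same time. The speed of factor $k$ at level $y$ is $1/(1-\omega_k(y))$, where $\omega_k$ is its load from Stages 1 and 2.

Stage 1, the factor's own two passes, and the other passes of Stage 2 contribute at most $1/8$, $1/8$ and $1/4$ to $\omega_k$. So $\omega_k\le1/2$. All $\omega_k$ have the same integral, so all factors finish Stage 3 together and the plan is balanced. Each $\omega_k$ has at most four jumps, so there are at most $11p$ passes in all.

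Stage 3 costs $p$, and the $q$ second passes of Stage 2 cost $q$ for the factors being raised. Everything else costs at most $23\delta$ per factor: $14\delta$ in Stage 1, $3\delta$ during the other factors' passes, $2\delta$ for its own first pass and return, and four connecting jumps of at most $\delta$. The travel is thus at most $p+q+23p\delta$.

**Plan C (near the diagonal).** Let $M$ and $J\ge2$ be integers, $\lambda=1/M$ and $d=\lambda/J$. Divide $[0,1]$ into $M$ cells, and each cell into $J$ subcells. Number the subcells $s=1,\dots,JM$. A *probe* at $s<JM$ consists of the $p+1$ passes

$$\gamma_0(u)=(s-1+u)d\,\mathbf 1,\qquad\gamma_j(u)=\gamma_0(u)+d\,\mathbf e_j\quad(1\le j\le p),$$

each of duration $d/(4p+4)$. Here $\mathbf 1=(1,\dots,1)$ and $\mathbf e_j$ is the $j$th unit vector.

Place a *fixed probe* at the first subcell of each cell. In the randomized version, also choose one subcell uniformly and independently in each cell and place a further probe there, omitting it if $s=JM$.

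The probes put the same load $\omega\le1/2$ on every factor. Move along the diagonal from $\mathbf 0$ to $\mathbf 1$ at speed $1/(1-\omega)$, and perform the probes at $s$ on reaching $(s-1)d\,\mathbf 1$. This plan is balanced and has $O(M)$ passes for fixed $p$ and $J$. Each probe adds at most $2(p+1)^2d$ to the travel, which is therefore at most $p+4(p+1)^2/J$.

## 4. CONCLUDING REMARKS

The threshold $2p-1$ is specific to permutation designs. Without (A1), one can raise the factors one at a time while holding the others still, which gives the univariate rate with travel $p$. In contrast, the lower bound in Theorem 2 does not use the permutation property, so no design in $[0,1]^p$ improves on its order.

The design that proves Theorem 1(i) is the rounding of one fixed path, which depends on neither $n$ nor $l$. Only the estimator uses the smoothness. Like any systematic run order, it relies on the absence of an unmodelled time trend.

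We have not determined the exact rate at $T=2p-1$. It lies between the bound in Theorem 1(ii) and the rates in Theorem 1(iii). We have also not treated the dependence on $p$ for $T<3p$, sharp constants, or designs chosen sequentially from the responses. The condition $n\ge n_0p^7$ has not been optimized.

## 5. APPENDIX: PROOFS

The letters $c,C$ denote positive constants that may change from line to line. Inner products and norms of univariate functions refer to $[0,1]$.

**Lemma 1.** Round a balanced plan with $Q$ passes and travel $T_0$. The resulting design has $\tau(X)\le T_0+4pQ^2/n$. For $m\in\mathcal M$ and bounded $W$,

$$\Big|ES(W)-\int_0^1W(t)\,m(x(t))\,dt\Big|\le\frac{3LpQ}{n}\|W\|_\infty,\qquad \operatorname{Var}S(W)\le\frac{\sigma^2}{n}\|W\|_2^2 .$$

*Proof.* Fix $j$ and put $z_i=x_j(i/n)$. Each of the sets $\{t:x_j(t)\le y\}$ and $\{t:x_j(t)<y\}$ is a union of at most $Q$ intervals of total length $y$. It therefore contains $ny$ of the points $i/n$, up to an error of $Q$. Hence $|X_{ij}-z_i|\le Q/n$.

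Within a pass, $z_i$ and $X_{ij}$ are both strictly monotone in $i$. So the travels of these two sequences are sums of fewer than $2Q$ corresponding terms, one for each pass and one for each transition. Corresponding terms differ by at most $2Q/n$. This gives the travel bound.

The total variation of $x_j$ is at most $2Q$, so $\int_0^1|x_j(t)-X_{\lceil nt\rceil,j}|\,dt\le3Q/n$. The bias bound follows because each $f_j$ is $L$-Lipschitz. The variance bound is the Cauchy–Schwarz inequality. ∎

For $x\in[0,1]$ and $0<b\le1$, consider the interval $[x(1-b),x(1-b)+b]$, which contains $x$. Let $K_{x,b}$ be the reproducing kernel at $x$ of the polynomials of degree less than $l$ on this interval, extended by zero. The Legendre expansion and Taylor's formula give

$$\|K_{x,b}\|_\infty\le l^2/b,\qquad\|K_{x,b}\|_2^2\le l^2/b,\qquad|\langle K_{x,b},f\rangle-f(x)|\le l^2b^l\|f^{(l)}\|_\infty. \tag{5.1}$$

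The next lemma inverts (3.1). Functions of the form $f-Uf$ are classical in the study of the doubling map (Kac 1946), and the telescoping sum below is standard there. We add bandwidths that grow along the sum, which avoids a logarithmic loss.

**Lemma 2.** For $0<\lambda\le1/2$ and $x\in[0,1]$, there is a function $k_x$ with $\|k_x\|_\infty\le C/\lambda$ and $\|k_x\|_2^2\le C/\lambda$ such that, for all $f\in C^l[0,1]$,

$$\Big|\langle k_x,f-Uf\rangle-f(x)+\int_0^1f\Big|\le C\lambda^l\big(\|f'\|_\infty+\|f^{(l)}\|_\infty\big).$$

Here $C$ depends only on $l$.

*Proof.* The operator $U$ preserves the $L^2$ and $L^\infty$ norms. Its adjoint is $Pf(y)=\{f(y/2)+f((y+1)/2)\}/2$, and $PU$ is the identity. Put $d_\nu=P^{\nu-1}f-P^\nu f$. Then

$$P^\nu(f-Uf)=-d_\nu,\qquad \|d_\nu^{(l)}\|_\infty\le2\cdot2^{-(\nu-1)l}\|f^{(l)}\|_\infty,\qquad f=\sum_{\nu=1}^Nd_\nu+P^Nf.$$

Since $P^Nf$ is a Riemann sum, it is within $2^{-N}\|f'\|_\infty$ of $\int f$. Take

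$$N=\lceil l\log_2(1/\lambda)\rceil,\qquad b_\nu=\min(1,2^{\nu/2}\lambda),\qquad k_x=-\sum_{\nu=1}^NU^\nu K_{x,b_\nu}.$$

Then $\langle k_x,f-Uf\rangle=\sum_\nu\langle K_{x,b_\nu},d_\nu\rangle$. By (5.1), this differs from $\sum_\nu d_\nu(x)$ by at most $C\lambda^l\|f^{(l)}\|_\infty\sum_\nu2^{-\nu l/2}$. Finally, $\|k_x\|_2\le C(\lambda^{-1/2}+N)$ and $\|k_x\|_\infty\le C(\lambda^{-1}+N)$. ∎

**Lemma 3.** Round Plan A or Plan B, and put $G=p$ for Plan B. Let $0<\lambda\le1/2$. For every $j$ in Plan A, and every $j\le q$ in Plan B, there are an estimator $\tilde f_j$ and a number $c_j=c_j(f_j)$ such that

$$\sup_xE\{\tilde f_j(x)-f_j(x)-c_j\}^2\le C\Big\{\lambda^{2l}+\frac G{n\lambda}+\Big(\frac{p^2G}{n\lambda}\Big)^2\Big\}. \tag{5.2}$$

Here $C$ depends only on $l,L,\sigma$ and, for Plan B, on $\delta$.

*Proof.* In Plan A, let $W=2GH_{as}k_x(u)$ on sweep $a$ of the phase of factor $j$, and $W=0$ elsewhere. By (3.1), $\int W\,m(x(t))\,dt=\langle k_x,f_j-Uf_j\rangle$. Both $\|W\|_\infty$ and $\|W\|_2^2$ are at most $CG/\lambda$. Lemmas 1 and 2 give (5.2) for $\tilde f_j(x)=S(W)$, with $c_j=0$.

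In Plan B, put $F_j(u)=f_j(\delta u)$. On Stage 1 use the weights above multiplied by $8/\delta$. They recover $F_j(x)-\int F_j$ up to $C\lambda^l$.

The mean responses in the two passes of factor $j$ in Stage 2 differ by $f_j(u)-F_j(u)$. Use the weight $(8p/\delta)K_{x,\lambda}(u)$ on the second pass and its negative on the first. By (5.1), this recovers $f_j(x)-F_j(x)$ up to $C\lambda^l$.

The sum $W$ of these weights has $\|W\|_\infty$ and $\|W\|_2^2$ at most $Cp/\lambda$. Lemma 1 gives (5.2) with $c_j=-\int F_j$. ∎

Given estimators $\tilde f_j$ of the components up to constants, we always take $\hat m=\bar Y+\sum_j(\tilde f_j-\int\tilde f_j)$. By (A1), $|E\bar Y-\alpha|\le pL/n$. Orthogonality then gives, for any numbers $c_j$,

$$E\int(\hat m-m)^2\le\frac{\sigma^2}n+\frac{p^2L^2}{n^2}+\sum_jE\|\tilde f_j-f_j-c_j\|_2^2. \tag{5.3}$$

The lower bounds use the following form of the van Trees inequality (Gill and Levit 1995).

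**Lemma 4.** Let $\theta\in[-1,1]^D$ have independent coordinates with density $\cos^2(\pi t/2)$. Given $\theta$, let $Y\sim N(A\theta,\sigma^2I)$. For all $u,v\in\mathbb R^D$ with $v\ne0$, and every estimator $\hat\xi$,

$$E(\hat\xi-u\cdot\theta)^2\ge\frac{(u\cdot v)^2}{\sigma^{-2}|Av|^2+\pi^2|v|^2}.$$

*Proof.* Let $\Lambda$ be the derivative in $\theta$, in direction $v$, of the log joint density. Integration by parts gives $E\{(\hat\xi-u\cdot\theta)\Lambda\}=u\cdot v$, and $E\Lambda^2$ equals the denominator. Apply the Cauchy–Schwarz inequality. ∎

Our priors do not depend on the design, and we apply Lemma 4 conditionally on the randomization. Thus $u$ and $v$ may depend on the design.

### Proof of Theorem 1: upper bounds.

**Part (i).** Use Plan B with $q=p-1$, and choose $\delta$ so that $2p-1+23p\delta<T$. By Lemma 1 the rounded design is admissible for large $n$. With $\lambda=n^{-1/(2l+1)}$, the bound (5.2) is $O(\lambda^{2l})$ for $j<p$.

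For the last factor, given $x$, choose a pass $\gamma$ of Stage 3 and a value $u$ with $\gamma_p(u)=x$. Let $w$ be the duration of this pass. The $l$th derivative of $m\circ\gamma$ is bounded by $pL$. By (5.1) and Lemma 1, the weight $K_{u,\lambda}/w$ on this pass estimates $m(\gamma(u))$ with mean squared error $O(\lambda^{2l})$, uniformly in $x$. Subtracting $\sum_{j<p}\tilde f_j(\gamma_j(u))$ gives an estimator of $f_p(x)+\alpha-\sum_{j<p}c_j$ with the same order of error. Now apply (5.3).

**Part (iii).** Use Plan C, with $J$ fixed so that $p+4(p+1)^2/J<T$. We will have $M^2/n\to0$, so the rounded design is admissible for large $n$.

Fix $j$ and write $f=f_j$. Let $\bar f_s$ be the average of $f$ over subcell $s$, and put $\Delta_s=\bar f_{s+1}-\bar f_s$. At a probe at $s$, the average mean responses along $\gamma_j$ and $\gamma_0$ differ by exactly $\Delta_s$. We first suppose that these differences are observed without error.

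We have $\Delta_s=\Delta((s-1)d)$, where

$$\Delta(y)=\frac1d\int_y^{y+d}\{f(u+d)-f(u)\}\,du,\qquad\|\Delta^{(l-1)}\|_\infty\le Ld.$$

Let $\tilde\Delta_s$ be the value at $(s-1)d$ of the polynomial of degree at most $l-2$ that interpolates $\Delta$ at the $l-1$ nearest fixed probes. For $l=1$ put $\tilde\Delta_s=0$. Then $|\tilde\Delta_s-\Delta_s|\le C\lambda^l$.

In the deterministic version, estimate $\bar f_s-\bar f_1$ by $\sum_{t<s}\tilde\Delta_t$. The squared error is at most $C\lambda^{2l-2}$.

In the randomized version, let $\chi_t$ indicate that subcell $t$ was chosen, and use

$$\sum_{t<s}\{\tilde\Delta_t+J\chi_t(\Delta_t-\tilde\Delta_t)\}.$$

This is Monte Carlo integration with a control variate, in the manner of Bakhvalov (1959). Its error is $\sum_{t<s}(J\chi_t-1)(\Delta_t-\tilde\Delta_t)$. Grouped by cells, this is a sum of at most $M$ independent centred terms, each $O(\lambda^l)$. So the mean squared error is at most $C\lambda^{2l-1}$.

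To pass from averages to point values, take $l$ consecutive subcells, one of which contains $x$. The polynomial of degree less than $l$ with the same averages as $f$ on them is within $Cd^l$ of $f$ at $x$. Its value at $x$ is a combination of these averages, with bounded coefficients that sum to one. We thus recover $f(x)-\bar f_1$ with the same orders of error.

The resulting expression is linear in the probed differences, and each probe has a bounded coefficient. It therefore equals $\int W\,m(x(t))\,dt$ for a design-dependent $W$ with $\|W\|_\infty\le C/\lambda$. Put $\tilde f_j(x)=S(W)$. By Lemma 1, the additional bias and the variance are both at most $C/(n\lambda^2)$. When $n\lambda^2\ge1$, (5.3) bounds the two risks by

$$C\Big(\lambda^{2l-2}+\frac1{n\lambda^2}\Big)\qquad\text{and}\qquad C\Big(\lambda^{2l-1}+\frac1{n\lambda^2}\Big).$$

Take $M=\lceil n^{1/(2l)}\rceil$ in the first when $l\ge2$, and $M=\lceil n^{1/(2l+1)}\rceil$ in the second. For $l=1$, the deterministic bound $O(1)$ follows from the diagonal design and $\hat m=\bar Y$. ∎

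### Proof of Theorem 1: lower bounds.

The lower bound in (i) follows from that of Theorem 2 with $T=\infty$, which is proved independently below. We prove (ii) and (iii). Fix a design with $\tau(X)\le T\le2p-1$. No constant, and no requirement that $n$ be large, will depend on the design.

**Step 1: cuts.** Put $\tilde\pi_j=\pi_j$ if $\pi_j(1)<\pi_j(n)$. Otherwise put $\tilde\pi_j=n+1-\pi_j$ and call factor $j$ *reflected*. Let $Z_{ij}=\tilde\pi_j(i)/n$. Reflection does not change the travel.

For $1\le s<n$, let $N_j(s)$ be the number of $i$ for which exactly one of $\tilde\pi_j(i),\tilde\pi_j(i+1)$ is at most $s$. Then $n\tau(X)=\sum_{j,s}N_j(s)$ and $N_j(s)\ge1$. Moreover, $N_j(s)$ is odd exactly on

$$\mathcal I_j=\{s:\tilde\pi_j(1)\le s<\tilde\pi_j(n)\}.$$

Let $\mathcal C_j=\{s:N_j(s)=1\}\subset\mathcal I_j$ be the set of *cuts*. If $s\in\mathcal C_j$, then $\tilde\pi_j$ maps $\{1,\dots,s\}$ onto itself. By parity,

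$$\sum_sN_j(s)\ge2(n-1)-|\mathcal C_j|+|\mathcal I_j\setminus\mathcal C_j|.$$

Put $\eta=\max_{j<k}|\mathcal C_j\cap\mathcal C_k|/n$. Bonferroni's inequality gives $\sum_j|\mathcal C_j|\le|\bigcup_j\mathcal C_j|+\binom p2\eta n$. Hence

$$\Big(n-1-\Big|\bigcup_j\mathcal C_j\Big|\Big)+\sum_j|\mathcal I_j\setminus\mathcal C_j|\le nT-(2p-1)(n-1)+\binom p2\eta n. \tag{5.4}$$

The left side is nonnegative. So if $T<2p-1$, then $\eta\ge c$ for large $n$.

**Step 2: staircases.** Let $M\le n$ and $\lambda=1/M$. The *cells* are the intervals $((t-1)\lambda,t\lambda]$, and the *nodes* are their endpoints. Each cell contains at most $2n\lambda$ of the points $i/n$.

Fix a smooth nondecreasing $\Psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\Psi(u)+\Psi(1-u)=1$. A *staircase* is a function

$$g(x)=g(0)+\sum_{t=1}^Mv_t\Psi(x/\lambda-t+1).$$

It is determined by its values at the nodes. Write $\mathcal E(g)=\sum_tv_t^2$. There is $a=a(l,L)>0$ such that the first $l$ derivatives of $a\lambda^lg$ are bounded by $L$ whenever all $|v_t|\le1$.

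For a tuple $\mathbf g=(g_1,\dots,g_p)$ of staircases, define

$$\mathcal J(\mathbf g)=\frac1{n\lambda}\sum_{i=1}^n\Big(\sum_jg_j(Z_{ij})\Big)^2+\sum_j\mathcal E(g_j).$$

Put $g_j^*(x)=g_j(1-x)$ for reflected $j$, and $g_j^*=g_j$ otherwise. This is again a staircase, with the same $\mathcal E$. For reflected $j$ we have $g_j^*(X_{ij})=g_j(Z_{ij}-1/n)$, and

$$\sum_i\{g_j(i/n)-g_j((i-1)/n)\}^2\le\frac1n\|g_j'\|_2^2\le\frac{C\,\mathcal E(g_j)}{n\lambda}.$$

Since $n\lambda\ge1$, it follows that

$$\sum_i\Big(\sum_jg_j^*(X_{ij})\Big)^2\le Cn\lambda\,\mathcal J(\mathbf g). \tag{5.5}$$

For randomized designs take $M=\lceil n^{1/(2l+1)}\rceil$. Let $\theta=(\theta_{jt})$ have the prior of Lemma 4. Let $g_{\theta_j}$ be the staircase with increments $\theta_{jt}$ that vanishes at $0$, and put

$$m_\theta(x)=a\lambda^l\sum_j\Big\{g_{\theta_j}(x_j)-\frac1n\sum_{i=1}^ng_{\theta_j}(i/n)\Big\}\in\mathcal M.$$

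The vector of mean responses is $A\theta$ for a matrix $A$. Let $v$ list the increments of $g_1^*,\dots,g_p^*$. By (A1), $Av$ is $a\lambda^l$ times the centred version of the vector $(\sum_jg_j^*(X_{ij}))_i$. So (5.5) and $n\lambda^{2l+1}\le1$ give $\sigma^{-2}|Av|^2+\pi^2|v|^2\le C\mathcal J(\mathbf g)$.

Now fix a factor $k$, orthonormal functions $\phi_\nu$ with mean zero, and a nonconstant tuple $\mathbf g^{(\nu)}$ for each $\nu$. Apply Lemma 4 to each coefficient $\int m_\theta(x)\phi_\nu(x_k)\,dx$, reflecting $\phi_\nu$ if $k$ is reflected. By Bessel's inequality, the Bayes risk $B(X)$ given the design satisfies

$$B(X)\ge c\lambda^{2l}\sum_\nu\frac{\langle g_k^{(\nu)},\phi_\nu\rangle^2}{\mathcal J(\mathbf g^{(\nu)})}. \tag{5.6}$$

Any lower bound for $B(X)$ that holds for all admissible designs is a lower bound for $R_n^{\rm ran}(T)$.

**Step 3: many common cuts.** Suppose that $\eta\ge16\lambda$, and let $j\ne k$ attain $\eta$. Call a cell *good* if it contains $s/n$ for some $s\in\mathcal C_j\cap\mathcal C_k$. There are at least $\eta/(2\lambda)$ good cells, and at least $\eta/(4\lambda)$ of them lie in $[\eta/16,1-\eta/16]$.

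Let $g$ be a staircase that rises by one on each good cell and is constant on the other cells. For $\phi(x)=\sqrt{12}\,(x-1/2)$,

$$\langle g,\phi\rangle=\sqrt3\int_0^1g'(x)\,x(1-x)\,dx\ge c\eta^2/\lambda. \tag{5.7}$$

For a common cut $s$, the levels $Z_{ij}$ and $Z_{ik}$ are either both at most $s/n$ or both greater. So no good cell lies strictly between them, and $|g(Z_{ij})-g(Z_{ik})|\le2$. The tuple with $g_k=g$, $g_j=-g$ and all other entries zero therefore has $\mathcal J\le6/\lambda$. By (5.6) and (5.7),

$$B(X)\ge c\eta^4\lambda^{2l-1}. \tag{5.8}$$

When $T<2p-1$ we have $\eta\ge c$, and this is the randomized lower bound in (iii).

For a deterministic design, use the same tuple with $M=\lceil n^{1/(2l)}\rceil$. Compare $m_0=0$ with $m_1(x)=a\lambda^l\{g_j^*(x_j)+g_k^*(x_k)\}$, which belongs to $\mathcal M$. By (5.5), the Kullback–Leibler divergence between the two laws of $Y$ is at most $Cn\lambda^{2l}\le C$. By (5.7), $\int m_1^2\ge c\lambda^{2l-2}$.

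Two hypotheses with divergence at most $C$ force a maximal risk of at least $e^{-C}\int(m_1-m_0)^2/16$ (Tsybakov 2009, Theorem 2.2). This gives the deterministic lower bound in (iii).

**Step 4: the critical budget.** Let $T=2p-1$, $M=\lceil n^{1/(2l+1)}\rceil$ and $\zeta=\lambda^{1/5}$. If $\eta\ge\zeta$, then (5.8) gives $B(X)\ge c\lambda^{2l-1/5}$ for large $n$, which is more than (ii) requires.

Suppose that $\eta<\zeta$. The right side of (5.4) is then at most $C\zeta n$. For the intervals $V_j=[Z_{1j},Z_{nj}]$, this has three consequences.

- (a) The $V_j$ cover $[0,1]$ except for a set of measure at most $C\zeta$.
- (b) Their lengths sum to at most $1+C\zeta$.
- (c) All but $C\zeta n$ of the integers $s$ with $s/n$ within $\lambda$ of $V_j$ are fixed points of $\tilde\pi_j$.

For (b), combine (5.4) with Bonferroni's inequality. For (c), note that $s$ is a fixed point whenever $s-1$ and $s$ are both cuts.

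By (b), some $V_k$ has length at most $1/2+C\zeta$. For large $n$ there is thus an interval $[b,b+1/5]\subset[0,1]$ at distance more than $\lambda$ from $V_k$. On this interval put

$$\phi_\nu(x)=\sqrt{10}\,\sin\{10\pi\nu(x-b)\},\qquad1\le\nu\le M/200,$$

and let $\phi_\nu$ vanish elsewhere. These functions are orthonormal, have mean zero, and are $100\nu$-Lipschitz.

Fix $\nu$, and let $g$ be the staircase that agrees with $\phi_\nu$ at the nodes. Then $|g-\phi_\nu|\le100\nu\lambda\le1/2$, so $\langle g,\phi_\nu\rangle\ge1/2$. Also $|g|\le4$, $\|g'\|_\infty\le C\nu$ and $\mathcal E(g)\le C\nu$. We now cancel most of the response to $g$ by perturbing each factor on its own interval $V_j$.

Put $i_t=\max(1,\lceil nt\lambda\rceil)$ for $0\le t\le M$. Let $\Gamma$ be the staircase with $\Gamma(t\lambda)=g(Z_{i_t,k})$. Let $\tau_t$ be the travel of factor $k$ between runs $i_{t-1}$ and $i_t$, so that $\sum_t\tau_t\le T$.

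If $i/n$ lies in cell $t$, then $i_{t-1}\le i\le i_t$, and $\Gamma(i/n)$ lies between the values of $\Gamma$ at the two nodes of the cell. Hence $|g(Z_{ik})-\Gamma(i/n)|\le\min(8,C\nu\tau_t)$. The increment of $\Gamma$ on the cell obeys the same bound. The square of this bound is at most $C\nu\tau_t$, so

$$\mathcal E(\Gamma)\le C\nu,\qquad\sum_i\{g(Z_{ik})-\Gamma(i/n)\}^2\le Cn\lambda\nu. \tag{5.9}$$

Assign each node in $\bigcup_jV_j$ to the smallest $j$ for which $V_j$ contains it. Let $\Gamma_j$ be the staircase that equals $\Gamma$ at the nodes assigned to $j$ and vanishes at all other nodes. Except in at most $4p$ cells, the two nodes of a cell have the same assignment or are both unassigned. Thus $\sum_j\mathcal E(\Gamma_j)\le\mathcal E(\Gamma)+C$.

By (a), $\sum_j\Gamma_j(i/n)=\Gamma(i/n)$ for all but $C\zeta n$ runs. Each $\Gamma_j$ vanishes at distance more than $\lambda$ from $V_j$. So by (c), $\Gamma_j(Z_{ij})=\Gamma_j(i/n)$ for all but $C\zeta n$ runs.

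Take $g_k^{(\nu)}=g-\Gamma_k$, and $g_j^{(\nu)}=-\Gamma_j$ for $j\ne k$. The sum $\sum_jg_j^{(\nu)}(Z_{ij})$ is bounded, and it equals $g(Z_{ik})-\Gamma(i/n)$ for all but $C\zeta n$ runs. With (5.9), this gives

$$\mathcal J(\mathbf g^{(\nu)})\le C(\nu+\zeta M).$$

Since $\Gamma_k$ vanishes on the support of $\phi_\nu$, we also have $\langle g_k^{(\nu)},\phi_\nu\rangle\ge1/2$. By (5.6), for large $n$,

$$B(X)\ge c\lambda^{2l}\sum_{1\le\nu\le M/200}\frac1{\nu+\zeta M}\ge c\lambda^{2l}\log\frac1{400\zeta}\ge c\,n^{-2l/(2l+1)}\log n .$$

This proves (ii). ∎

### Proof of Theorem 2.

Put $\kappa=1+p^2/T$. In this proof the constants depend only on $l,L,\sigma$.

**Upper bound.** If $T\ge16p$, use Plan A, with $r$ the largest power of two not exceeding $\min\{2p,T/(8p)\}$. By Lemma 1 the rounded design has travel at most $7pr+256p^3/n\le T$. Moreover $G\le1+2p/r\le32\kappa$.

If $3p\le T<16p$, use Plan B with $q=p$ and $\delta=1/24$. The travel is at most $2p+23p/24+484p^3/n\le3p$, and $G=p\le16\kappa$.

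In both cases $G\le p$. Take $\lambda=(G/n)^{1/(2l+1)}$, which is at most $1/2$ if $n_0$ is large. Then $G/(n\lambda)=\lambda^{2l}$. Since $n/G\ge p^6$ and $2l/(2l+1)\ge2/3$, we have $p^4\lambda^{2l}\le1$. So (5.2) is at most $C\lambda^{2l}$, and (5.3) gives the result.

**Lower bound.** Let $M=\lceil(n/\kappa)^{1/(2l+1)}\rceil$, $\lambda=1/M$ and $D=pM$. Then $D\le n$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with integral zero and with its first $l$ derivatives bounded by $L$. Give $\theta\in[-1,1]^D$ the prior of Lemma 4, and put

$$m_\theta(x)=\lambda^l\sum_{j=1}^p\sum_{t=1}^M\theta_{jt}\,\psi(x_j/\lambda-t+1)\in\mathcal M.$$

The $D$ basis functions are orthogonal on $[0,1]^p$, each with squared norm $\lambda^{2l+1}\|\psi\|_2^2$. It therefore suffices to prove that $E|\hat\theta-\theta|^2\ge cD$ for every estimator $\hat\theta$ and every design with travel at most $T$.

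Let $A$ be the $n\times D$ design matrix, with rows $A_i$. Each row has at most one nonzero entry per factor. Since $\min(1,z)^2\le z$ for $z\ge0$,

$$|A_i|^2\le Cp\lambda^{2l},\qquad|A_i-A_{i'}|^2\le C\lambda^{2l-1}\sum_j|X_{ij}-X_{i'j}|.$$

Divide the runs into $N=\lfloor D/2\rfloor$ consecutive blocks, each of size at most $6n/D$. Form $A_0$ by replacing every row of $A$ with the first row of its block. Then $A_0$ has rank at most $N$. The travels within the blocks sum to at most $T$, so in the Frobenius norm

$$\|A-A_0\|_F^2\le Cn\lambda^{2l}T/p,\qquad\|A\|_F^2\le Cn\lambda^{2l}p.$$

Choose orthonormal vectors $v_1,\dots,v_N$ in the kernel of $A_0$. Then

$$\sum_{s=1}^N|Av_s|^2\le CD\,n\lambda^{2l+1}\min(T/p^2,1)\le CD.$$

Apply Lemma 4 with $u=v=v_s$, and then the Cauchy–Schwarz inequality:

$$E|\hat\theta-\theta|^2\ge\sum_{s=1}^N\frac1{\sigma^{-2}|Av_s|^2+\pi^2}\ge\frac{N^2}{CD}\ge cD.$$

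The risk is thus at least $cD\lambda^{2l+1}=cp\lambda^{2l}\ge cp(\kappa/n)^{2l/(2l+1)}$. ∎

### Proof of Corollary 1.

Part (a) follows from Theorem 1, because both exponents in (iii) are smaller than $2l/(2l+1)$. For (b), divide the bounds of Theorem 2 by those for $T=\infty$. ∎
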